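# A SHARP THRESHOLD FOR STEINIZED EMPIRICAL BAYES ESTIMATION WITH UNDERSTATED SAMPLING VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ normal means are estimated under squared error loss from independent observations, and that each true variance may exceed its reported value by a factor of up to $\kappa$. We ask whether an estimator can be exactly minimax for all these variances and still be nearly Bayes when the reported variances and a second-level normal model are correct. The usual trace condition for minimaxity requires $\kappa<n-1$. We show that the actual limit is doubly exponential in $n$, and determine it to first order in $\log\kappa$. For large $n$, with comparable reported variances, bounded prior means and variance, and leverages of order $1/n$, the threshold is $\log\kappa=2^{n-1}J_n$. Here $J_n$, of order $n$, is a sum of Kullback–Leibler distances to normal mixtures under which the observation equals the posterior mean. Below the threshold, a Steinized empirical Bayes estimator is minimax for all the variances, and its total Bayes risk exceeds the minimum by a bounded amount. Above it, every such minimax estimator has an exponentially small reduction in Bayes risk. We also prove that when each variance ranges over an interval, the usual estimator is inadmissible if and only if at least three of the intervals are bounded away from zero and infinity.

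**Key words and phrases:** Admissibility, empirical Bayes, Fay–Herriot model, minimax estimation, misspecified variance, reverse information projection, Stein's paradox, unequal variance.

## 1. Introduction

Let $Y=(Y_1,\ldots,Y_n)^{\mathrm T}$ have independent components with

$$Y_j\mid\theta_j\sim \mathrm N(\theta_j,v_j),\qquad d_j\le v_j\le\kappa d_j,\qquad j=1,\ldots,n. \tag{1.1}$$

The reported variances $d_j$ and the bound $\kappa\ge1$ are given. The means $\theta_j$ and the true variances $v_j$ are unknown, and there are no replicates from which to estimate $v_j$. Such a model arises when a published standard error accounts for sampling but omits other sources of noise. An estimator $\delta$ of $\theta$ has risk $R(\delta;\theta,v)=E_{\theta,v}|\delta-\theta|^2$. We call it *$\kappa$-minimax* if

$$R(\delta;\theta,v)\le\sum_{j=1}^n v_j\quad\text{for all }\theta\in\mathbb R^n\text{ and all }v\text{ in (1.1)}.$$

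Thus $\delta$ is minimax for each $v$ in (1.1) or, equivalently, is never worse than the usual estimator $Y$.

To measure the benefit of shrinkage, we use the model of Fay and Herriot (1979):

$$v_j=d_j,\qquad \theta_j\sim \mathrm N(x_j^{\mathrm T}\beta,\gamma)\ \text{ independently},\qquad j=1,\ldots,n, \tag{1.2}$$

where $x_j^{\mathrm T}$ is the $j$th row of a fixed covariate matrix $X$. Let $G(\delta;\beta,\gamma)$ be $\sum_jd_j$ minus the Bayes risk of $\delta$ under (1.2). Its maximum over all estimators is attained by the Bayes rule and equals

$$G^{\mathrm B}(\gamma)=\sum_{j=1}^n\frac{d_j^2}{d_j+\gamma}.$$

For $\kappa=1$, much is known about combining minimaxity with a large $G$. Berger (1982) and Tan (2015) constructed minimax estimators that are nearly Bayes under a given normal prior. Tan (2016) estimated $(\beta,\gamma)$ within such a rule, and showed asymptotically that the resulting Steinized empirical Bayes method protects against a misspecified second level. The group-linear estimator of Weinstein, Ma, Brown, and Zhang (2018) is minimax and asymptotically attains an oracle risk. All of these guarantees take the first-level variances to be correct. Methods for unknown unequal variances, from Berger and Bock (1976) to Zhao and Sugasawa (2026), rely on a separate estimate of each variance.

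Existing guarantees tolerate only limited error in the variances. For shrinkage in a fixed direction $\mathrm{diag}(a_1,\ldots,a_n)$ with $a_j\geq0$, they rest on the trace condition $\sum_jv_ja_j>2\max_jv_ja_j$ (Bock (1975); Brown (1975); Tan (2015)). Once $\kappa\ge n-1$, no direction satisfies this condition throughout (1.1): it fails when only the variance with the largest $d_ja_j$ is inflated by $\kappa$. This leaves open how much knowledge of the variances Stein's phenomenon really requires. We give two answers.

The first concerns existence (Theorem 1). If each $v_j$ ranges over an interval, then $Y$ can be dominated exactly when at least three intervals are bounded away from zero and infinity. Three observations therefore suffice in (1.1) for every finite $\kappa$. With lower bounds alone, $Y$ is admissible in every dimension.

The second, our main result, concerns the size of the improvement (Theorem 2). Assume that the $d_j$ are comparable, the prior means and variance are bounded, and the leverages of $X$ are $O(1/n)$. For large $n$, there is an abrupt transition at

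$$\log\kappa=2^{\,n-1}\sum_{j=1}^n\mathcal I\Big(1+\frac{\gamma}{d_j}\Big), \tag{1.3}$$

where $\mathcal I$ is the positive function defined in (3.2). If $\log\kappa$ is below this value by a fixed proportion, then a $\kappa$-minimax estimator that does not use $(\beta,\gamma)$ attains $G^{\mathrm B}(\gamma)-O(1)$. If it is above by a fixed proportion, then every $\kappa$-minimax estimator has $G\le e^{-cn}$, even with $(\beta,\gamma)$ known.

The closest earlier problem is domination under incompletely specified loss weights (Brown (1975); Shinozaki (1980)), which leads to differential inequalities of the type in our Lemma 1. Uncertain variances also change the distribution of the data. This effect produces the function $\mathcal I$, and it is why a pointwise differential inequality does not settle either theorem. Trace conditions for families of covariance matrices also occur in the study of controlled random walks (Peres, Popov, and Sousi (2013)). Our impossibility proofs use approximating priors in the tradition of Blyth (1951) and Brown (1971).

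## 2. Minimax Estimation with Uncertain Variances

Write an estimator as $\delta=Y-f(Y)$. Its risk reduction is

$$\Delta(f)=\sum_jv_j-R(\delta;\theta,v)=\Lambda(f)-E|f(Y)|^2,\qquad \Lambda(f)=2E\{(Y-\theta)^{\mathrm T}f(Y)\},$$

where dependence on $(\theta,v)$ is suppressed and $\Delta(f)=-\infty$ if $E|f|^2=\infty$. If $\Delta(f)\ge0$, then $E|f|^2\le4\sum_jv_j$. Call $f$ *regular* if it is bounded and each $f_j$ is Lipschitz in $y_j$, uniformly in the other coordinates. For regular $f$, the identity of Stein (1981) gives $\Lambda(f)=2\sum_jv_jE\,\partial_jf_j$. Throughout, $\phi_v$ is the $\mathrm N(0,v)$ density and $Q(r)=[-r,r]^n$. All proofs are in the Supplementary Material below.

**Theorem 1.** *Let $Y_j\sim\mathrm N(\theta_j,v_j)$ independently, with $\theta\in\mathbb R^n$ and $v\in\mathcal V_1\times\cdots\times\mathcal V_n$, where each $\mathcal V_j\subset(0,\infty)$ is a nonempty interval. Under squared error loss, $Y$ is inadmissible if and only if at least three of the intervals satisfy $0<\inf\mathcal V_j\le\sup\mathcal V_j<\infty$.*

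The dominating estimator is explicit. For $n\ge3$, define $\tau\in(1/2,1)$ and $\alpha_n$ by

$$\tau+\tau^2+\cdots+\tau^{n-1}=1,\qquad \alpha_n=\frac{\tau^n}{1-\tau}.$$

Then $2\tau=1+\tau^n$. It follows that $2^{1-n}<\alpha_n\le\alpha_3=(\sqrt5-1)/2$ and $2^{n-1}\alpha_n\to1$.

**Lemma 1.** *For $n\ge3$, $\kappa\ge1$, and $r\ge1$, there is a regular $F$ with $|F_j|\le1$ such that, almost everywhere and for all $v\in[1,\kappa]^n$,*

$$2\sum_jv_j\partial_jF_j-|F|^2\ \ge\ r^{-2}(4\kappa)^{-\alpha_n}\,1_{Q(r)}.$$

The construction uses nested boxes, each obtained from the previous one by stretching a single side. Shrinking one coordinate yields a gain on one box and a smaller loss on the next, and this loss is offset by shrinking another coordinate. The exponent cannot be improved.

**Proposition 1.** *Fix $n\ge3$, $(d_1,\ldots,d_n)$, $X$, $\beta$, and $\gamma>0$. As $\kappa\to\infty$, the supremum of $G(\delta;\beta,\gamma)$ over $\kappa$-minimax estimators is of exact order $\kappa^{-\alpha_n}$.*

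Lemma 1 guarantees a reduction of less than one, whereas $G^{\mathrm B}(\gamma)$ is of order $n$. We use it only to remove a very small excess risk left by an estimator that shrinks substantially.

## 3. Steinized Empirical Bayes Estimation

Let $\Pi$ be the orthogonal projection onto the column space of $X$. For a constant $B\ge1$, assume that

(A1) $1\le d_j\le B$ for all $j$;

(A2) $\Pi_{jj}\le B/n$ for all $j$.

The value 1 in (A1) is a choice of units, and (A2) implies $\mathrm{rank}(X)\le B$. The prior parameters range over

$$\Omega=\{(\beta,\gamma):\ \max_j|x_j^{\mathrm T}\beta|\le B,\ 0\le\gamma\le B\}.$$

We often standardize by $z_j=(y_j-x_j^{\mathrm T}\beta)/\sqrt{d_j}$ for a fixed $\beta$, so that the variances range over $[1,\kappa]$. If $f_j(y)=F_j(z)/\sqrt{d_j}$, then

$$\Lambda(f)=\Lambda(F),\qquad |F|^2/B\le|f|^2\le|F|^2, \tag{3.1}$$

with $\Lambda(F)$ computed in the standardized model.

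### 3.1. Balanced priors

Consider a single observation $Y\sim\mathrm N(\theta,v)$. For a finite measure $\nu$ on $\mathbb R\times[1,\infty)$, let

$$p_\nu(y)=\int\phi_v(y-\theta)\,\mathrm d\nu(\theta,v).$$

Call a probability measure $\nu$ *balanced* if $\int(y-\theta)\phi_v(y-\theta)\,\mathrm d\nu=0$ for all $y$. This says that the posterior mean of $\theta$ is $Y$, so that shrinkage is useless. An unbiased estimator can be a posterior mean when suitable moments are infinite (Bickel and Mallows (1988)), and we show that balanced priors exist. Define

$$\mathcal I(s)=\inf_{\nu\text{ balanced}}\int\phi_s\log\frac{\phi_s}{p_\nu},\qquad J_n(\gamma)=\sum_{j=1}^n\mathcal I\Big(1+\frac\gamma{d_j}\Big). \tag{3.2}$$

**Lemma 2.** (i) *The function $\mathcal I$ is positive, finite, continuous, and nonincreasing on $(0,\infty)$. For $s\ge2$, $\mathcal I(s)\le\log(1+32/s)$.*

(ii) *Let $s>0$ and $\xi>0$. There are a continuous function $W$, bounded away from zero and infinity, and a smooth compactly supported function $\eta$, such that $\int\phi_s\log W>\mathcal I(s)-4\xi$ and, for all sufficiently large $r$,*

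$$E\{W(Y);|Y|\le r\}\le e^{-\xi}P(|Y|\le r)+vE\eta''(Y)\quad\text{for all }\theta\in\mathbb R,\ v\ge1. \tag{3.3}$$

Part (ii) is a version of the duality between e-variables and reverse information projections (Grünwald, de Heide, and Koolen (2024); Larsson, Ramdas, and Ruf (2025)). The feature needed here is that the last term of (3.3) is half of $\Lambda(\eta')$. Evidence against all balanced priors can therefore be converted into risk reduction.

### 3.2. An initial estimator

Let $e=Y-\Pi Y$ and $\hat\gamma=n^{-1}(|e|^2-\sum_jd_j)_+$. Put

$$\hat b_j=\frac{d_j}{d_j+\hat\gamma},\qquad \hat\lambda=\min\Big\{1,\frac{\sum_kd_k\hat b_k}{\sum_k\hat b_k^2e_k^2}\Big\},\qquad g_j(Y)=\hat\lambda\hat b_je_j,$$

with $\hat\lambda=1$ if $e=0$. The estimator $Y-g(Y)$ is a simplified form of the Steinized rule of Tan (2016), with a moment estimate of the type in Prasad and Rao (1990). The Bayes rule is $Y-g^{\mathrm B}(Y)$, where $g^{\mathrm B}_j=d_j(Y_j-x_j^{\mathrm T}\beta)/(d_j+\gamma)$.

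**Lemma 3.** *Assume* (A1) *and* (A2)*, and let $r=\log n$. For $n$ sufficiently large, depending only on $B$, the following hold.*

(i) *On $Q(r)$, $g$ is Lipschitz, $|g_j|\le(1+\sqrt B)r$, and almost everywhere*

$$0\le\partial_jg_j\le2,\qquad \tfrac32|g|^2\le2\sum_jd_j\partial_jg_j.$$

(ii) *Under* (1.2) *with $(\beta,\gamma)\in\Omega$, $E|g-g^{\mathrm B}|^2$ is bounded by a constant depending only on $B$.*

The next lemma truncates a monotone function at a cost that does not grow with the true variance. Fix a smooth $\zeta$ with $1_{[-1,1]}\le\zeta\le1_{[-2,2]}$.

**Lemma 4.** *Let $\psi$ be nondecreasing and Lipschitz on $[-r,r]$, with $|\psi|\le M$. Extend it continuously by constants, and set*

$$\tilde\psi(y)=\frac{\mathrm d}{\mathrm dy}\Big[\zeta(y/r)\Big\{2Mr+\int_0^y\psi\Big\}\Big].$$

*Then $\tilde\psi=\psi$ on $[-r,r]$, $\tilde\psi=0$ outside $[-2r,2r]$, and $|\tilde\psi|\le CM$. For $Y\sim\mathrm N(\theta,v)$ and $0<d\le\min(v,r^2)$,*

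$$vE\tilde\psi'(Y)\ge d\,E\{\psi'(Y);|Y|\le r\}-CMr\,P(r<|Y|\le2r).$$

*Here $C$ depends only on $\zeta$.*

### 3.3. The proposed estimator

Fix $0<\epsilon<1$, and set

$$\xi=\frac{\epsilon\,\mathcal I(1+B)}{20},\qquad r=\log n,\qquad A=\alpha_n\log(4\kappa)+\xi n.$$

By Lemma 2 and compactness, there are $\xi'>0$ and a finite list of pairs $(W,\eta)$ satisfying (3.3) with the following property. For each $s\in[1,1+B]$, some pair on the list has

$$E\log W(Z)>\mathcal I(s')-4\xi\quad\text{whenever }Z\sim\mathrm N(m,s'),\ |m|\le\xi',\ |s'-s|\le\xi'. \tag{3.4}$$

Choose a $\xi'$-net $\{(\beta_l,\gamma_l)\}$ of $\Omega$ for the distance $\max\{|X(\beta-\beta')|_\infty,|\gamma-\gamma'|\}$. Since $\mathrm{rank}(X)\le B$, its size can be bounded in terms of $(B,\epsilon)$. Let $(W_{lj},\eta_{lj})$ be the pair assigned to $s=1+\gamma_l/d_j$, and let $z_{lj}=(y_j-x_j^{\mathrm T}\beta_l)/\sqrt{d_j}$. The estimator is built in three steps.

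- *Screening.* Put $S_l=\sum_j\log W_{lj}(z_{lj})$, $S=\max_lS_l$, and
$$\chi(y)=\min\Big\{1,\Big(\frac{S-A}{\xi n}-2\Big)_+\Big\}.$$
Let $\chi_j(y)$ be $\chi$ evaluated with $y_j$ replaced by 0.

- *Main shrinkage.* Let $\tilde g_j$ be the truncation of $g_j$ in the variable $y_j$ given by Lemma 4, with $M=(1+\sqrt B)r$. Put
$$f^{\mathrm M}_j(y)=\chi_j(y)\,\tilde g_j(y)\prod_{k\ne j}1\{|y_k|\le r\}.$$

- *Correction.* Put $T_{lj}=e^{-A}\prod_{k\le j}W_{lk}(z_{lk})$, with $T_{l0}=e^{-A}$, and
$$K_{lj}=\frac{T_{l,j-1}}{1+T_{l,j-1}}\,\eta_{lj}'(z_{lj})\prod_{k\ne j}1\{|z_{lk}|\le3r\}.$$
With $F$ from Lemma 1 for the cube $Q(3r)$, and $z_l=(z_{l1},\ldots,z_{ln})$, put
$$f^{\mathrm C}_j(y)=n^{-3/4}d_j^{-1/2}\sum_l\{K_{lj}+F_j(z_l)\}.$$

The proposed estimator is

$$\delta^*=Y-f^{\mathrm M}(Y)-f^{\mathrm C}(Y).$$

It depends on $(d_1,\ldots,d_n)$, $X$, $\kappa$, $B$, and $\epsilon$, but not on $(\beta,\gamma)$.

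## 4. Asymptotic Theory

Our main result identifies (1.3) as the limit of tolerance to understated variances.

**Theorem 2.** *Let $B\ge1$ and $0<\epsilon<1$. There are positive constants $n_0$, $C$, and $c$, depending only on $(B,\epsilon)$, such that the following hold under* (A1) *and* (A2)*, for all $n\ge n_0$, $\kappa\ge1$, and $(\beta,\gamma)\in\Omega$.*

(i) *The estimator $\delta^*$ is $\kappa$-minimax. If $\log\kappa\le(1-\epsilon)2^{n-1}J_n(\gamma)$, then*

$$G(\delta^*;\beta,\gamma)\ge G^{\mathrm B}(\gamma)-C.$$

(ii) *If $\log\kappa\ge(1+\epsilon)2^{n-1}J_n(\gamma)$, then every $\kappa$-minimax estimator $\delta$ satisfies*

$$G(\delta;\beta,\gamma)\le e^{-cn}.$$

Minimaxity in (i) has no remainder term and places no restriction on $\theta$. The constant $C$ bounds the total regret over all $n$ coordinates, while $G^{\mathrm B}(\gamma)\ge n/(1+B)$. Since $J_n(\gamma)\ge n\mathcal I(1+B)$, part (i) covers all of $\Omega$ for large $n$ when, for example, $\kappa=\exp(2^n)$.

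The proof also shows that the protection requires little change on typical data. Under (1.2) and the condition in (i), $\delta^*$ is within Euclidean distance $O(n^{-1/4})$ of $Y-g(Y)$ with probability tending to one.

Part (ii) follows from a bound under products of balanced priors. Write $\nu^V$ for the restriction of $\nu$ to $\{v\le V\}$.

**Proposition 2.** *Fix $\xi>0$ and a finite list of balanced priors. For each sufficiently large $V$ there is a constant $C$ with the following property. Let $n\ge3$ and $\kappa\ge Cn^3$, and let $\nu_1,\ldots,\nu_n$ be taken from the list. If $F$ is measurable and $\Delta(F)\ge0$ on $\mathbb R^n\times[1,\kappa]^n$, then*

$$\int\{\Delta(F)+E|F|^2\}\,\mathrm d(\nu_1^V\times\cdots\times\nu_n^V)\le Cn^3e^{\xi n}\kappa^{-\alpha_n}.$$

This explains the form of (1.3). Under balanced priors, minimaxity limits the mean squared shrinkage to roughly $\kappa^{-\alpha_n}$. The most favorable such priors give probability roughly $e^{-J_n(\gamma)}$ to data typical of (1.2). Substantial shrinkage on those data is thus impossible when $\kappa^{-\alpha_n}$ is much smaller than $e^{-J_n(\gamma)}$.

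## 5. Conclusion

For independent normal observations, Stein's phenomenon needs positive lower bounds and finite upper bounds on three variances. Under the assumptions of Theorem 2, extremely crude upper bounds are enough to retain the Bayes risk reduction up to a constant. The reduction then disappears abruptly at the threshold (1.3).

Our results have several limitations. The reported variances are assumed to be lower bounds, and near-Bayes optimality is established only when they are correct. The functions in Lemma 2(ii) come from a minimax theorem, and we have no closed form for $\mathcal I$. The constant $n_0$ may be large, so a version suitable for moderate $n$ would need further work. Correlated errors are not covered.

## Supplementary Material: Proofs

Constants $C$ and $c$ may change from line to line. The total mass of a measure is written $\|\cdot\|$.

### S1. Proof of Lemma 1

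Write $\alpha=\alpha_n$. Set $a_m=2^m\alpha$ and $\rho_m=0$ for $0\le m<n$. For $m\ge0$, set

$$a_{m+n}=\sum_{i=1}^{n-1}\tau^ia_{m+i},\qquad \rho_{m+n}=\rho_m+1+a_m.$$

The first recursion takes convex combinations, so $2\alpha\le a_m\le2^{n-1}\alpha$ for $m\ge1$.

The sum $\sum_{i=1}^{n-1}(1-\tau^i)a_{m+i}$ does not depend on $m$. Indeed, when $m$ is increased by one, the coefficient of $a_{m+i}$ becomes $1-\tau^{i-1}+(1-\tau^{n-1})\tau^i=1-\tau^i$. At $m=0$ the sum is $\alpha(\tau^{-n}-1)=2$. Hence

$$a_{m+n}=\sum_{i=1}^{n-1}a_{m+i}-2,\qquad a_{m+n+1}=2a_{m+n}-a_{m+1}. \tag{S.1}$$

We claim that, for $m\ge0$,

$$a_{m+1}=2a_m-2(\rho_{m+1}-\rho_m),\qquad \rho_{m+n+1}-\rho_{m+n}=a_{m+1}/2. \tag{S.2}$$

The first identity is immediate for $m\le n-2$, and follows from (S.1) for $m=n-1$. The first identity at $m$ gives the second at $m$. By (S.1), this gives the first at $m+n$, which proves the claim. We also have

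$$\rho_{m+n}=\sum_{i=1}^{n-1}\rho_{m+i}+1+\alpha-m, \tag{S.3}$$

because this holds at $m=0$ and, by (S.2), both sides have increments $a_{m+1}/2$.

By the scaling $F\mapsto r^{-1}F(\cdot/r)$, it suffices to treat $r=1$. Put

$$r_m=(4\kappa)^{\rho_m},\qquad c_m=(4\kappa)^{-a_m}r_m^{-2},\qquad b_m=c_mr_m\le1.$$

The definitions and (S.2) give

$$c_{m+1}=b_m^2,\qquad r_{m+n}=4\kappa/b_m\ge4r_m,\qquad b_{m+n}\le b_m/4.$$

Let $j(m)=1+(m\bmod n)$ and $Q_m=\{y:|y_{j(i)}|\le r_i,\ m\le i<m+n\}$. Then $Q_0=Q(1)$, and $Q_{m+1}$ is $Q_m$ with half-side $j(m)$ stretched from $r_m$ to $r_{m+n}$.

Define $F^{(m)}$ to vanish outside $Q_{m+1}$ and to have only component $j=j(m)$ nonzero. On $Q_{m+1}$, this component is the odd function of $y_j$ that equals $c_my_j$ on $[0,r_m]$ and decreases linearly to zero on $[r_m,r_{m+n}]$. Its negative slope has magnitude at most $2b_m/r_{m+n}=c_{m+1}/(2\kappa)$. Therefore

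$$2v_j\partial_jF^{(m)}_j\ge2c_m1_{Q_m}-c_{m+1}1_{Q_{m+1}},\qquad |F^{(m)}|\le b_m1_{Q_{m+1}}.$$

Only terms with indices congruent modulo $n$ share a component, and $\sum_{i\ge1}b_{m+in}\le b_m/3$. Hence $|\sum_mF^{(m)}|^2\le\frac53\sum_mc_{m+1}1_{Q_{m+1}}$. The function $F=\frac12\sum_mF^{(m)}$ is regular, has $|F_j|\le2/3$, and satisfies

$$2\sum_jv_j\partial_jF_j-|F|^2\ge c_01_{Q_0}+\Big(\frac12-\frac5{12}\Big)\sum_{m\ge1}c_m1_{Q_m}\ge(4\kappa)^{-\alpha}1_{Q_0}.\qquad\square$$

### S2. Priors for one coordinate

For a finite measure $\nu$ on $\mathbb R\times[1,\infty)$, let

$$u_\nu(y)=\int v\phi_v(y-\theta)\,\mathrm d\nu,\qquad h_\nu(y)=\int v\phi_v''(y-\theta)\,\mathrm d\nu.$$

The function $h_\nu$ is continuous and integrable, with integral zero. The function $\int(y-\theta)\phi_v(y-\theta)\,\mathrm d\nu$ has derivative $-h_\nu$ and tends to zero at infinity, by bounded convergence. So a probability measure is balanced if and only if $h_\nu\equiv0$. If $v$ is bounded on the support of $\nu$ and $\int f^2p_\nu<\infty$, Fubini's theorem gives

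$$\int E\{(Y-\theta)f(Y)\}\,\mathrm d\nu=-\int fu_\nu'. \tag{S.4}$$

*A telescoping construction.* For $V\ge2$ and $k\ge0$, put

$$t_k=16^kV,\qquad s_k=8^kV/2,\qquad H_k=\prod_{i=1}^k(1-2^{-i})^{-1/2}<2,\qquad U_k=4^kH_k\phi_{t_k}.$$

Then $U_0=\phi_V$ and $U_{k+1}-U_k=\phi_{s_k}*w_k$, where

$$w_k=4^{k+1}H_{k+1}\phi_{t_{k+1}-s_k}-4^kH_k\phi_{t_k-s_k}.$$

The second Gaussian term has height $H_{k+1}(2\pi V)^{-1/2}$. The first is wider and at least as high, so $w_k\ge0$. Let $\omega_k$ be the measure with $v=s_k$ and $\theta$-density $w_k/s_k$. Then

$$u_{\omega_k}=U_{k+1}-U_k,\qquad \sum_k\|\omega_k\|\le\sum_k\frac{2\cdot4^{k+1}}{s_k}=\frac{32}V.$$

Add $\sum_k\omega_k$ to the probability measure with $v=1$ and $\theta\sim\mathrm N(0,V-1)$. The sum has $h=\lim_kU_k''=0$. Its normalization, denoted by $\nu_*(V)$, is therefore balanced, and its marginal density is at least $\phi_V/(1+32/V)$.

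**Lemma S1.** *Let $\nu$ be balanced and $\xi>0$. For each sufficiently large $V$ there are $H>0$ and a probability density $\mu$ with the following property. For every $\kappa\ge V$, there is a measure $\tilde\nu\ge\nu^V$ on $\mathbb R\times[1,\kappa]$ such that $\|\tilde\nu\|\le e^\xi$ and*

$$u_{\tilde\nu}=\phi_\kappa*\mu*q,\qquad 0\le q(\theta)\le H\exp\{-|\theta|/(7\kappa^{2/3})\}.$$

*Proof.* Let $u=u_{\nu^V}$. Since $\nu$ is balanced, $u''=-\int_{v>V}v\phi_v''(\cdot-\theta)\,\mathrm d\nu$. By the heat equation,

$$u*\phi_V-u=\frac12\int_0^Vu''*\phi_t\,\mathrm dt=-\int_{v>V}v(\phi_{v+V}-\phi_v)(\cdot-\theta)\,\mathrm d\nu.$$

Thus $u=\phi_V*q_0$, where

$$q_0=u+\int_{v>V}v(\phi_v-\phi_{v-V})(\cdot-\theta)\,\mathrm d\nu.$$

From $\phi_v\ge(1-V/v)^{1/2}\phi_{v-V}$ we get $\int|\phi_v-\phi_{v-V}|\le2V/v$. Hence $\int|q_0|\le2\int\min(v,V)\,\mathrm d\nu=o(V)$ as $V\to\infty$.

Let $N$ be the first index with $s_N\ge\kappa$. Define $\tilde\nu$ as the sum of three measures: $\nu^V$; the measure with $v=V$ and $\theta$-density $q_0^-/V$; and $\sum_{k<N}\omega_k$ convolved in $\theta$ with $q_0^+$. Its mass is at most $1+33V^{-1}\int|q_0|$, which is at most $e^\xi$ for large $V$. Moreover, $u_{\tilde\nu}=q_0^+*U_N$.

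Now $U_N=\phi_\kappa*(4^NH_N\phi_{t_N-\kappa})$, and $s_N<8\kappa$ implies $\sqrt{t_N}\le7\kappa^{2/3}$. Since $\kappa\le s_N$,

$$4^NH_N\phi_{t_N-\kappa}(\theta)\le2(2\pi V)^{-1/2}e^{-\theta^2/(2t_N)}\le e^{-|\theta|/\sqrt{t_N}}.$$

Take $H=\int q_0^+$, which is positive once $\nu^V\ne0$, and $\mu=q_0^+/H$. $\square$

*Extension of a measure.* Given $\kappa>1$, $H$, and $\mu$, let $P_L=H\phi_\kappa*\mu*e^{-|\cdot|/L}$. Then

$$\int P_L=2HL,\qquad |P_L'|\le P_L/L. \tag{S.5}$$

Let $\lambda_L$ be the measure with $v=1$ and $\theta$-density $H\phi_{\kappa-1}*\mu*e^{-|\cdot|/L}$. It has $p_{\lambda_L}=u_{\lambda_L}=P_L$.

Suppose that a measure $\lambda$ has $u_\lambda=\phi_\kappa*\mu*q$ with $0\le q\le He^{-|\cdot|/L}$. This holds for $\tilde\nu$ if $L\ge7\kappa^{2/3}$, and for $\lambda_{L'}$ if $L\ge L'$. Define $\mathcal E_L\lambda$ to have $\theta$-density

$$\frac{\mu*(He^{-|\cdot|/L}-q)}{\kappa-1}\ \text{ at }v=\kappa,\qquad \frac{\phi_{\kappa-1}*\mu*q}{\kappa-1}\ \text{ at }v=1.$$

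Direct calculation gives

$$p_{\mathcal E_L\lambda}=\frac{P_L}{\kappa-1},\qquad u_\lambda+u_{\mathcal E_L\lambda}=\kappa\,p_{\mathcal E_L\lambda}. \tag{S.6}$$

### S3. Proof of Lemma 2

Every nonzero finite $\nu$ satisfies $|\log p_\nu(y)|\le C_\nu(1+y^2)$. Since balanced priors exist, $\mathcal I$ is finite. It is upper semicontinuous, as an infimum of continuous functions. The prior $\nu_*(s)$ gives the stated upper bound. For $a\ge1$, the map $(\theta,v)\mapsto(a\theta,a^2v)$ preserves balance, so $\mathcal I$ is nonincreasing.

Suppose $\mathcal I(s)=0$, and let $\nu$ be a vague limit point of a minimizing sequence. For fixed $y$, both $\phi_v(y-\theta)$ and $v\phi_v''(y-\theta)$ vanish at infinity on $\mathbb R\times[1,\infty)$. Hence $h_\nu=0$ and, by Pinsker's inequality, $p_\nu=\phi_s$. Then $\int v\,\mathrm d\nu\le s$, so $u_\nu$ is a positive integrable function whose distributional second derivative is zero. This is impossible, so $\mathcal I(s)>0$.

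For (ii), let $w\ge0$ be continuous and $\eta\ge0$ be smooth, both with compact support. Put

$$k(\theta,v)=Ew(Y)-vE\eta''(Y)=E\Big[w(Y)+\Big\{1-\frac{(Y-\theta)^2}v\Big\}\eta(Y)\Big]. \tag{S.7}$$

This function is continuous and vanishes at infinity. For a subprobability measure $\nu$, let

$$\Phi(\nu;w,\eta)=\int\phi_s\log(\xi+w)+1-\int k\,\mathrm d\nu,\qquad\text{where }\int k\,\mathrm d\nu=\int wp_\nu-\int\eta h_\nu.$$

If $\sup_{w,\eta}\Phi$ is finite, then $\nu\ne0$ and $h_\nu\le0$. Since $\int h_\nu=0$, the measure $\nu/\|\nu\|$ is then balanced. Letting $w$ increase to $\phi_s/p_\nu$ shows that $\sup_{w,\eta}\Phi\ge\mathcal I(s)$. This inequality therefore holds for every $\nu$.

We use the minimax theorem of Fan (1953): infimum and supremum may be exchanged for a real function that is convex and continuous on a compact convex set in its first argument, and concave on a convex set in its second. Subprobability measures are vaguely compact, so there is a pair $(w,\eta)$ with

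$$\int\phi_s\log(\xi+w)+1-a>\mathcal I(s)-\xi,\qquad a=\max(0,\sup k). \tag{S.8}$$

We claim that $k\le(a+\xi)P(|Y|\le r)$ everywhere, for all large $r$. By (S.7) and $\eta\ge0$, we have $k\le CP(|Y|\le R)$ for some $C$ and $R$. Let $D>R$, and suppose by symmetry that $\theta\ge0$. There are three cases.

- If $\theta\ge D$, the density of $Y$ increases on $[-R,D]$. Hence $P(|Y|\le D)\ge(D-R)P(|Y|\le R)/(2R)$.
- If $\theta<D$ and $v\ge D^2$, the density on $[0,D]$ is at least $e^{-1/2}$ times its maximum. Hence $P(|Y|\le D)\ge e^{-1/2}DP(|Y|\le R)/(2R)$.
- If $\theta<D$ and $v<D^2$, then $P(|Y|\le r)\to1$ uniformly as $r\to\infty$.

Choose $D$ so large that $k\le\xi P(|Y|\le D)$ in the first two cases. In the third, use $k\le a$ and take $r$ large. This proves the claim, and so

$$E\{\xi+w(Y);|Y|\le r\}\le(a+2\xi)P(|Y|\le r)+vE\eta''(Y).$$

Dividing $\xi+w$ and $\eta$ by $e^\xi(a+2\xi)$ gives a pair $(W,\eta)$ satisfying (3.3). By (S.8) and $\log x\le x-1$, it has $\int\phi_s\log W>\mathcal I(s)-4\xi$.

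Finally, let $r\to\infty$ in (3.3) and integrate against a balanced $\nu$, obtaining $\int Wp_\nu\le1$. Jensen's inequality gives $\mathcal I(s')\ge\int\phi_{s'}\log W$ for all $s'$. Since $\xi$ is arbitrary, $\mathcal I$ is lower semicontinuous at $s$. $\square$

### S4. Proofs of Propositions 2 and 1

*Proof of Proposition 2.* Apply Lemma S1 to every prior on the list, with a common $V$. Increasing $H$ if necessary, take it to be common as well. In coordinate $j$, the measures $\lambda_L$ and the operation $\mathcal E_L$ use the density $\mu$ belonging to $\nu_j$. Write $\alpha=\alpha_n$.

*Step 1: choice of lengths.* Put $D=(\kappa-1)/(2n)$ and $\iota=1/\log D$, where we may assume $D\ge e$. Set $x_m=0$ for $m\le0$, and

$$x_m=\max\Big\{x_{m-1},\ 2+\alpha-\iota-m+\sum_{i=1}^{n-1}x_{m-i}\Big\},\qquad m\ge1.$$

This sequence is eventually constant. To see this, put $e_m=\rho_{m+n-1}-x_m$, which is zero for $2-n\le m\le0$. By (S.3),

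$$e_m=\min\Big\{e_{m-1}+\rho_{m+n-1}-\rho_{m+n-2},\ \ \iota+\sum_{i=1}^{n-1}e_{m-i}\Big\}.$$

The increments of $\rho$ occurring here are bounded and at least $\alpha$, by (S.2) and $\rho_n=1+\alpha$. Hence $e_m\ge e_{m-1}+\min(\alpha,\iota)$, and $e_m\to\infty$. Because $n\ge3$, the second entry of the minimum contains $e_{m-1}+e_{m-2}$. The first entry is thus eventually the smaller, which means that $x_m=x_{m-1}$.

Set $\ell_m=e^\xi D^{x_m}$ and $L_m=\ell_m/(2H)$. These sequences are nondecreasing and bounded. Since $\ell_1\ge D/e$, we have $L_1\ge7\kappa^{2/3}$ when $\kappa\ge Cn^3$.

*Step 2: a tree of priors.* Consider words $w=(j_1,\ldots,j_m)$ over $\{1,\ldots,n\}$ with consecutive letters distinct and length $|w|=m\le M$. Let $\lambda_{w,k}=\tilde\nu_k$ if $k$ does not occur in $w$. Let $\lambda_{w,k}=\lambda_{L_i}$ if its last occurrence is at position $i$. Define $\pi_\emptyset=\prod_k\tilde\nu_k$ and, when $j$ is not the last letter of $w$,

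$$\pi_{(w,j)}=(\kappa-1)^{-|w|}\ \mathcal E_{L_{|w|+1}}\lambda_{w,j}\times\prod_{k\ne j}\lambda_{w,k}.$$

Let $p_w$ be the marginal density of $Y$ under $\pi_w$, and let $u_{w,j}$ be the same mixture with the extra weight $v_j$. By (S.6),

$$p_w=(\kappa-1)^{-|w|}\prod_kp_{\lambda_{w,k}},\qquad u_{w,j}+u_{(w,j),j}=\kappa\,p_{(w,j)}.$$

Different letters have different last positions, so for $|w|=m$,

$$\|\pi_w\|\le(\kappa-1)^{-m}\ell_m\ell_{m-1}\cdots\ell_{m-n+1}. \tag{S.9}$$

*Step 3: the risk bound.* Sum $\int\Delta(F)\,\mathrm d\pi_w$ over all words. All terms are finite because $E|F|^2\le4n\kappa$. Pair the $j$th linear term for $w$ with that for $(w,j)$. By (S.4) and (S.5), with $m=|w|+1$, the pair equals

$$-2\kappa\int F_j\,\partial_jp_{(w,j)}\le\int F_j^2p_{(w,j)}+\frac{\kappa^2}{L_m^2}\|\pi_{(w,j)}\|.$$

The unpaired linear terms have $|w|=M$ and $j$ different from the last letter of $w$. Each is at most $\int F_j^2p_w+\kappa\|\pi_w\|$.

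These bounds use each quadratic term at most once, and use none with $w=\emptyset$. Since $\Delta(F)\ge0$, it follows that

$$\int\{\Delta(F)+E|F|^2\}\,\mathrm d\pi_\emptyset\le\sum_{1\le|w|\le M}\frac{\kappa^2}{L_{|w|}^2}\|\pi_w\|+n\kappa\sum_{|w|=M}\|\pi_w\|.$$

There are at most $n^m$ words of length $m$. The last term tends to zero as $M\to\infty$, by (S.9) and the boundedness of $\ell_m$. By the definition of $x_m$, the first term is at most

$$4H^2\kappa^2e^{\xi n}\sum_{m\ge1}2^{-m}D^{-m+x_{m-1}+\cdots+x_{m-n+1}-x_m}\le4H^2\kappa^2e^{\xi n}D^{-2-\alpha+\iota}.$$

As $D^\iota=e$, $D\ge\kappa/(4n)$, and $\alpha<1$, this is at most $Cn^3e^{\xi n}\kappa^{-\alpha}$. The result follows from $\tilde\nu_k\ge\nu_k^V$. $\square$

*Proof of Proposition 1.* Choose units and $B$ so that (A1) holds, and standardize about $X\beta$. Lemma 1 with $r=1$ and (3.1) give the lower bound.

If $Y-f$ is $\kappa$-minimax, then (3.1) gives $0\le\Delta(f)\le B\Delta(F/B)$. In each standardized coordinate, the prior has $v=1$ and $\theta\sim\mathrm N(0,\gamma/d_j)$. It is bounded by a constant multiple of $\nu_*(2+\gamma)$. Proposition 2 gives the upper bound. $\square$

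### S5. Proof of Theorem 1

If three intervals are bounded away from zero and infinity, choose units so that they lie in some $[1,\kappa]$. Apply Lemma 1 to these three coordinates and leave the others unchanged. The risk is strictly reduced at every parameter value.

For the converse, call a model *rigid* if $\Delta(f)\ge0$ at all parameter values implies $f=0$ almost everywhere. Since

$$\Delta(f/2)=\Delta(f)/2+E|f/2|^2, \tag{S.10}$$

rigidity is equivalent to admissibility of $Y$. With identity covariance and $n\le2$, $Y$ is admissible (Stein (1956)). Fixing $v$ and standardizing as in (3.1) shows that every model with at most two coordinates is rigid. This includes the empty model, in which $\Delta=0$. It remains to show that rigidity is preserved when a coordinate with $\inf\mathcal V_n=0$ or $\sup\mathcal V_n=\infty$ is added.

We first note the following fact.

(R) *In a rigid model, if $\liminf_k\Delta(f_k)\ge0$ at every parameter value, then $\Delta(f_k)\to0$ at every parameter value.*

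Indeed, $f_k$ is eventually bounded in each $L^2(P_{\theta,v})$. Any subsequence has a further subsequence converging weakly in one of these spaces. Testing against bounded functions of compact support shows that it converges weakly to the same limit $f$ in all of them. Since $\Delta$ is weakly upper semicontinuous, $\Delta(f)\ge0$ everywhere. Hence $f=0$, and $\limsup\Delta(f_k)\le0$ along that subsequence. This proves (R).

Now let the model for the first $n-1$ coordinates be rigid, with risk reduction denoted by $\Delta'$. Suppose that the enlarged model is not rigid. By (S.10), there is $f=(f',f_n)$ with $\Delta(f)\ge E|f|^2>0$ everywhere. For a nonzero finite measure $\lambda$ on $(\theta_n,v_n)$ with bounded $v_n$, let $f'_\lambda$ be the average of $f'$ over $y_n$ with density $p_\lambda/\|\lambda\|$. At each value of the other parameters, Jensen's inequality gives

$$\int\Delta(f)\,\mathrm d\lambda\le\|\lambda\|\Delta'(f'_\lambda)+\int E\{2(Y_n-\theta_n)f_n-f_n^2\}\,\mathrm d\lambda. \tag{S.11}$$

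*Case 1: $\inf\mathcal V_n=0$.* Let $\lambda$ have $v_n=t$ and $\theta_n\sim\mathrm N(0,1-t)$, and let $t\to0$. Then $p_\lambda=\phi_1$, so neither $f'_\lambda$ nor $\int E|f|^2\,\mathrm d\lambda>0$ depends on $t$. The last term of (S.11) is $E(2tY_nf_n-f_n^2)\le t^2$. Thus $\Delta'(f'_\lambda)>0$ everywhere, contradicting rigidity.

*Case 2: $\sup\mathcal V_n=\infty$.* Choose units so that $[1,\infty)\subset\mathcal V_n$. Apply Lemma S1 to a balanced $\nu$ with $\xi=1$. Take $L=\kappa$, and let $\kappa\to\infty$. Write $f'_\kappa=f'_{\lambda_L}$ and $t_\kappa^2=\int Ef_n^2\,\mathrm d\lambda_L/\|\lambda_L\|$, with $t_\kappa\ge0$. Applying (S.11) to $\lambda_L$, with (S.4) and (S.5), gives

$$\Delta'(f'_\kappa)\ge t_\kappa^2-2t_\kappa/\kappa\ge-\kappa^{-2}.$$

By (R), $\Delta'(f'_\kappa)\to0$, and hence $t_\kappa\to0$.

Next add the inequalities (S.11) for $\tilde\nu$ and for $\mathcal E_L\tilde\nu$. The latter measure has mass $2H\kappa/(\kappa-1)\le4H$, and has the same normalized marginal as $\lambda_L$. By (S.4)–(S.6),

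$$0<\int\Delta(f)\,\mathrm d\nu^V\le\|\tilde\nu\|\,\Delta'(f'_{\tilde\nu})+4H\{|\Delta'(f'_\kappa)|+2t_\kappa\}.$$

The integral on the left is free of $\kappa$, and $\|\tilde\nu\|\le e$. Hence $\liminf\Delta'(f'_{\tilde\nu})>0$ at every parameter value, contradicting (R). $\square$

### S6. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Write $N_1=\sum_kd_k\hat b_k$ and $N_2=\sum_k\hat b_k^2e_k^2$. Then $\hat\lambda=N_1/\max(N_1,N_2)$, so $g$ is locally Lipschitz.

(i) By (A2), every vector $a$ satisfies $|(\Pi a)_j|\le\Pi_{jj}^{1/2}|a|\le\sqrt B|a|_\infty$. Thus $|g_j|\le|e_j|\le(1+\sqrt B)r$ on $Q(r)$. Since $|\partial_j\hat\gamma|\le2|e_j|/n$, the derivatives $\partial_j\log\hat b_k$ and $\partial_j\log N_1$ are $O(r/n)$.

With the $\hat b_k$ held fixed, the derivative of $N_2$ in $y_j$ is $2(a-\Pi a)_j$, where $a_k=\hat b_k^2e_k$. This is $O(r\max_k\hat b_k^2)$. Where $N_2\ge N_1$, we have $N_2\ge n\min_k\hat b_k\ge n\max_k\hat b_k/B$. Hence $\partial_j\log\hat\lambda=O(r/n)$, and

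$$\partial_jg_j=\hat\lambda\hat b_j\{1-\Pi_{jj}+e_j\partial_j\log(\hat\lambda\hat b_j)\}=\hat\lambda\hat b_j\{1+O(r^2/n)\}.$$

For large $n$ the last factor lies in $[3/4,2]$. Therefore

$$2\sum_jd_j\partial_jg_j\ge\tfrac32\hat\lambda N_1\ge\tfrac32\hat\lambda^2N_2=\tfrac32|g|^2.$$

(ii) Here $O(\cdot)$ refers to every fixed $L^p$ norm, uniformly over $\Omega$. Put $U=Y-X\beta$ and $b_j=d_j/(d_j+\gamma)$. Then $e=U-\Pi U$, with $|U|=O(\sqrt n)$ and $|\Pi U|=O(1)$. The $U_j$ are independent normal variables with bounded variances, so $\hat\gamma-\gamma$ and $\max_j|\hat b_j-b_j|$ are $O(n^{-1/2})$.

Since $E\sum_jb_j^2U_j^2=\sum_jd_jb_j$, both $N_1$ and $N_2$ equal $\sum_jd_jb_j+O(\sqrt n)$. Also $1/N_1\le(1+\hat\gamma)/n$. Thus $1-\hat\lambda\le|N_2-N_1|/N_1=O(n^{-1/2})$, and

$$|g-g^{\mathrm B}|\le\{1-\hat\lambda+\max_j|\hat b_j-b_j|\}|e|+|\Pi U|=O(1).\qquad\square$$

*Proof of Lemma 4.* Let $\eta$ be the function in square brackets, so that $\tilde\psi=\eta'$. Then $0\le\eta\le4Mr$ and $|\eta'|\le CM$. On $r<|y|\le2r$ we have $|\eta''|\le CM/r$. If $v\le r^2$, the required inequality follows pointwise from these bounds and $\psi'\ge0$.

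Suppose $v>r^2$ and, by symmetry, $\theta\ge0$. For $|y|\le r\le y'\le2r$, we have $(y'-\theta)^2-(y-\theta)^2\le4r^2$. The density of $Y$ on $[-r,r]$ is therefore at most $e^2P_0/r$, where $P_0=P(r<|Y|\le2r)$. It follows that

$$vE\eta''(Y)=E\Big[\Big\{\frac{(Y-\theta)^2}v-1\Big\}\eta(Y)\Big]\ge-E\eta(Y)\ge-CMrP_0.$$

Also $d\,E\{\psi'(Y);|Y|\le r\}\le r^2\cdot2M\cdot e^2P_0/r$. Combining the two bounds proves the result. $\square$

### S7. Proof of Theorem 2

All constants, and all requirements that $n$ be large, depend only on $(B,\epsilon)$.

*Minimaxity in part* (i). Fix $(\theta,v)$ in (1.1). We first bound the contribution of the correction. Fix $l$, work in the coordinates $z_l$, and drop $l$ from the notation. Write $Q$ for the event $\{z\in Q(3r)\}$, and put $t_j=T_{j-1}/(1+T_{j-1})$. Then

$$\log(1+T_j)-\log(1+T_{j-1})\le t_j\{W_j(z_j)-1\}.$$

Multiply by $1_Q$ and take expectations. Since $t_j$ does not involve $z_j$, we may apply (3.3) conditionally on the other coordinates. The right side then has expectation at most

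$$(v_j/d_j)E\,\partial_jK_j-(1-e^{-\xi})E(t_j1_Q).$$

For large $n$, $K_j^2\le Ct_j1_Q$. Also $\log(1+T_n)\ge(S_l-A)_+$ and $\log(1+T_0)\le e^{-A}$. Summing over $j$ gives

$$\Lambda(K)\ge2E\{(S_l-A)_+1_Q\}-2e^{-A}P(Q)+cE|K|^2.$$

By Lemma 1 and the definition of $A$,

$$\Lambda(F)\ge E|F|^2+(3r)^{-2}e^{\xi n}e^{-A}P(Q).$$

For large $n$, $(3r)^{-2}e^{\xi n}\ge2$, so

$$\Lambda(K+F)\ge2E\{(S_l-A)_+1_Q\}+cE|K+F|^2.$$

Let $\mathcal A=\{Y\in Q(2r),\ S\ge A+\xi n\}$. For $r\ge B$, the event $Y\in Q(2r)$ implies $z_l\in Q(3r)$ for every $l$. Return to the original coordinates by (3.1), sum over the boundedly many $l$, and multiply by $n^{-3/4}$. This gives

$$\Lambda(f^{\mathrm C})\ge2\xi n^{1/4}P(\mathcal A)+cn^{3/4}E|f^{\mathrm C}|^2. \tag{S.12}$$

We next bound the contribution of the main shrinkage. Changing one coordinate changes $S$ by at most $C$. Hence $|\chi_j-\chi|\le C/n$ and, for large $n$, $\chi$ and all the $\chi_j$ vanish when $S<A+\xi n$. Apply Lemma 4 in coordinate $j$, conditionally on the others. The events $\{r<|Y_j|\le2r,\ \max_{k\ne j}|Y_k|\le r\}$ are disjoint, and $\chi_j^2\le\chi_j$. Therefore

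$$\Lambda(f^{\mathrm M})-\tfrac32E|f^{\mathrm M}|^2\ge E\Big\{\sum_j\chi_j\big(2d_j\partial_jg_j-\tfrac32g_j^2\big);Y\in Q(r)\Big\}-Cr^2P(\mathcal A).$$

Replacing each $\chi_j$ by $\chi$ changes the expectation by at most $Cr^2P(\mathcal A)$. The resulting sum is nonnegative by Lemma 3(i). Thus

$$\Lambda(f^{\mathrm M})-\tfrac32E|f^{\mathrm M}|^2\ge-Cr^2P(\mathcal A). \tag{S.13}$$

Put $f=f^{\mathrm M}+f^{\mathrm C}$, so that $|f|^2\le\frac32|f^{\mathrm M}|^2+3|f^{\mathrm C}|^2$. For large $n$, (S.12) and (S.13) yield

$$\Delta(f)\ge(2\xi n^{1/4}-C\log^2n)P(\mathcal A)\ge0.$$

No constant depends on $\kappa$, $\theta$, or $v$. Hence $\delta^*$ is $\kappa$-minimax.

*The Bayes risk in part* (i). Expectations are now taken under (1.2), and $J=J_n(\gamma)\ge n\mathcal I(1+B)$. Since $2^{n-1}\alpha_n\to1$, the condition on $\kappa$ gives, for large $n$,

$$\alpha_n\log(4\kappa)\le(1-\epsilon/2)J\le J-10\xi n.$$

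Thus $A+4\xi n\le J-5\xi n$. For a net point within $\xi'$ of $(\beta,\gamma)$, (3.4) gives $ES_l\ge J-4\xi n$. The summands of $S_l$ are independent and bounded, so Hoeffding's inequality gives $P(S<A+4\xi n)\le e^{-cn}$. Also $P\{Y\notin Q(r)\}\le2ne^{-c\log^2n}$.

Outside these two events, all $\chi_j$ equal one and $f^{\mathrm M}=g$. Everywhere, $|f^{\mathrm C}|\le Cn^{-1/4}$ and $|f|\le C\sqrt n\log n$. Together with $E|g^{\mathrm B}|^4\le Cn^2$ and Lemma 3(ii), these bounds give

$$G^{\mathrm B}(\gamma)-G(\delta^*;\beta,\gamma)=E|f-g^{\mathrm B}|^2\le2E|g-g^{\mathrm B}|^2+o(1)\le C.$$

*Part* (ii). Keep the same $\xi$, so that $\epsilon J\ge20\xi n$. By monotone convergence, continuity of $\mathcal I$, and compactness, there are a finite list of balanced priors and a number $V$ with the following property. For each $s\in[1,1+B]$, some $\nu$ on the list satisfies

$$\int\phi_s\log(\phi_s/p_{\nu^V})\le\mathcal I(s)+\xi.$$

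Increasing $V$ preserves this property, so we may assume that Proposition 2 applies. Choose such a prior $\nu_j$ for $s_j=1+\gamma/d_j$, and write $p_j=p_{\nu_j^V}$.

Standardize about $X\beta$. Under (1.2), the standardized observations $Z_j$ are independent with densities $\phi_{s_j}$. Let

$$\mathcal T=\Big\{\sum_j\log\frac{\phi_{s_j}(Z_j)}{p_j(Z_j)}\le J+2\xi n\Big\}.$$

The sum has mean at most $J+\xi n$, and its $j$th term is bounded in absolute value by $C(1+Z_j^2)$. Bernstein's inequality for subexponential variables gives $P(\mathcal T^c)\le e^{-cn}$.

Let $\delta=Y-f$ be $\kappa$-minimax, and let $F$ be the standardized form of $f$. By (3.1), $\Delta(F/B)\ge0$ on $\mathbb R^n\times[1,\kappa]^n$. The condition on $\kappa$ implies $\kappa\ge Cn^3$ for large $n$. Since $\alpha_n>2^{1-n}$, it also implies $\kappa^{-\alpha_n}\le e^{-(1+\epsilon)J}$. By Proposition 2,

$$E(|f|^2;\mathcal T)\le e^{J+2\xi n}\int|F(z)|^2\prod_jp_j(z_j)\,\mathrm dz\le Cn^3e^{3\xi n-\epsilon J}\le Cn^3e^{-17\xi n}.$$

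Finally, $E(Y-\theta\mid Y)=g^{\mathrm B}$, and $2f^{\mathrm T}g^{\mathrm B}-|f|^2\le|g^{\mathrm B}|^2$. Hence

$$G(\delta;\beta,\gamma)=E(2f^{\mathrm T}g^{\mathrm B}-|f|^2)\le2\{E|g^{\mathrm B}|^2\,E(|f|^2;\mathcal T)\}^{1/2}+\{E|g^{\mathrm B}|^4\,P(\mathcal T^c)\}^{1/2}.$$

Both terms are exponentially small in $n$, which proves (ii). $\square$
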